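# Iterated Admissibility in Finitely Repeated Games: Undecidability for Three Players, and a Generic Folk Theorem with Cheap Talk

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational competitive analysis evaluates an agent against opponents who avoid weakly dominated strategies. We study finitely repeated games in which this requirement is iterated without bound (iterated admissibility), and ask whether long-run behavior can be read off the stage game. In general it cannot. Given a three-player stage game with integer payoffs, it is undecidable which of two cases holds. In the first, all surviving plays at every horizon yield the same total payoffs up to one unit, and regret is at most 1. In the second, all behavior survives outside a bounded number of final rounds, and regret is linear. There is also a three-player game whose sets of surviving average payoffs have no limit.

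On the positive side, we prove a folk theorem for generic games with at least three players, each of whom can announce a payoff-irrelevant bit in every round. For these games the second case holds exactly when the stage game is not strictly dominance solvable. The results rest on an exact round-by-round solution of games with such announcements, valid under a regularity condition.

## 1 Introduction

Competitive analysis compares what an agent earns with what he could have earned had he known how his environment would behave. Tennenholtz [16] observed that when the environment consists of other agents, some of its behaviors can be ruled out. He proposed minimizing worst-case regret against undominated strategies only. He also singled out the search for *folk theorems*, which describe rational behavior in a finitely repeated game in terms of its stage game. His results concern one step of deletion, under a restriction on the payoffs.

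An agent who rules out dominated strategies may expect the others to do so too, and this can matter a great deal. Consider the finitely repeated prisoner's dilemma. An arbitrary opponent may cooperate if and only if the agent opens with a secret sequence of moves, so every strategy has regret linear in the horizon. Iterated deletion unravels cooperation from the end and leaves nothing to regret. In which games does this happen, and in which games does rationality rule out almost nothing? We study this question for *iterated admissibility*, in which all weakly dominated strategies are deleted at each step. Its epistemic foundation is due to Brandenburger, Friedenberg and Keisler [5].

For subgame perfect equilibrium the corresponding question has good answers. Benoît and Krishna [2] and Smith [15] give conditions on the stage game for a folk theorem. Demeze-Jouatsa [9] characterizes the limit set of pure equilibrium payoffs in general. Iterated admissibility is harder to handle. Deletion is not monotone, and past moves signal future ones, so subgames need not be solvable separately. Van Damme [17] and Osborne [13] showed, for stable equilibria, that such forward induction has real force in repeated games.

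We prove the following.

- **No effective characterization exists.** For three-player stage games it is undecidable whether iterated admissibility fixes the payoffs or permits essentially everything (Theorem 5.1). The surviving average payoffs need not even converge (Theorem 5.5). These are ordinary repeated games, with perfect monitoring and no states, chance moves or discounting.
- **Generic games with cheap talk obey a folk theorem.** Suppose there are at least three players and each can announce a bit in every round. For generic payoffs, either the stage game is strictly dominance solvable and regret is zero, or all behavior survives until the last few rounds (Theorem 4.1).
- **Three is a threshold.** Both results come from an exact solution of the games with cheap talk that we call regular (Theorem 3.1). Within this class, the question is decidable if only two players have payoff-relevant choices (Theorem 6.1).

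The closest earlier methods concern turn-based games on graphs. Berwanger [4] describes admissibility through values of histories. Brenguier, Raskin and Sassolas [7] use these values to solve iterated admissibility for ω-regular objectives. Our quantities $H$ and $L$ are analogues of the cooperative and antagonistic values that Brenguier, Pérez, Raskin and Sankur [6] use for one step of deletion. That simultaneous moves can blur a forward-induction signal goes back to Ben-Porath and Dekel [3]. Hardness results for deletion in a single finite game appear in [8, 10]. In our setting each horizon gives a finite game, and the undecidability concerns the sequence of horizons.

Section 2 gives the definitions. Section 3 solves regular games round by round, and Section 4 derives the folk theorem. Section 5 proves undecidability and non-convergence. Section 6 treats two agents.

## 2 Repeated games and rationality

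Consider a finite game with strategy sets $S_1,\dots,S_n$ and payoffs $U_i$. A *belief* of player $i$ on a set $X_{-i}\subseteq S_{-i}$ is a probability distribution on that set, possibly correlated. It is *cautious* if its support is all of $X_{-i}$. Put $V_i(\mu)=\max_{s_i\in S_i}U_i(s_i,\mu)$. A *best reply* always means a maximizer over all of $S_i$.

**Definition 2.1** For a nonempty product set $X$, let $H_i(X)$ and $L_i(X)$ be the maximum and the minimum of $V_i$ over beliefs on $X_{-i}$. The *spread* of player $i$ is $d_i(X)=H_i(X)-L_i(X)$.

The spread measures how much the others can reward or punish $i$. It cannot grow when $X$ shrinks.

**Definition 2.2** Let $S_i^0=S_i$. Let $S_i^{k+1}$ consist of the strategies in $S_i^k$ that are not weakly dominated on $S^k_{-i}$ by a mixture of strategies in $S_i^k$. We call $k$ the *level*. The strategies in $S_i^\infty=\bigcap_k S_i^k$, and the plays they generate, are said to *survive*.

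We use Pearce's lemma [14, Lemma 4]: in a finite game, a strategy is not weakly dominated by a mixed strategy if and only if it is optimal against some belief with full support.

**Claim 2.1**

(a) *Every belief on $S^k_{-i}$ has a best reply in $S_i^{k+1}$.*

(b) *A strategy in $S_i^k$ belongs to $S_i^{k+1}$ if and only if it is a best reply to a cautious belief on $S^k_{-i}$.*

(c) *If $d_i(X)>0$, then $V_i(\mu)<H_i(X)$ for every cautious $\mu$ on $X_{-i}$.*

**Proof.** By induction, $S_i^k$ contains a best reply to every belief on $S^k_{-i}$. Pearce's lemma then gives (b), and hence (a) for cautious beliefs. The rest of (a) follows by taking limits. For (c), suppose $V_i(\mu)=H_i(X)$. A best reply to $\mu$ then earns $H_i(X)$ against every profile in $X_{-i}$, so $d_i(X)=0$. ∎

Now let $G$ be a finite stage game with action sets $A_i$ and payoffs $u_i$. We write $v_i$ for its best-reply value, and use $H_i,L_i,d_i$ for it as well. In the repeated game $(G,T)$, the game $G$ is played $T$ times, actions are observed, and payoffs are added. **Rounds are numbered from the end**, so round $T$ is played first and round 1 last.

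A strategy $s_i$ consists of a first action and, for each $a_{-i}\in A_{-i}$, a continuation strategy $s_i[a_{-i}]$ in $(G,T-1)$. We write $S^k(T)$ for the level-$k$ set of $(G,T)$.

**Definition 2.3** The *rational regret* of player $i$ is
$$Reg_i(T)=\min_{\pi}\ \max_{s_{-i}\in S^\infty_{-i}(T)}\big[V_i(s_{-i})-U_i(\pi,s_{-i})\big],$$
where $\pi$ ranges over all mixed strategies of $i$.

This is the criterion of [16], evaluated at the start of the game, with deletion iterated and randomization allowed. By the minimax theorem $i$ can guarantee $L_i(S^\infty(T))$, so
$$Reg_i(T)\le d_i(S^\infty(T)).\tag{1}$$

**Definition 2.4** $G$ has the *folk property* if there is a $t_0$ such that, for every $T>t_0$, every sequence of $T-t_0$ action profiles begins some surviving play of $(G,T)$.

## 3 Solving a repeated game round by round

**Definition 3.1** $G$ has *cheap talk* if $n\ge3$ and $G$ is obtained from an *underlying game* by letting each player choose, along with his action, a bit that does not affect payoffs.

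This covers two agents whose environment makes unpredictable announcements. The environment is then a third player with a single underlying action.

Call $\gamma_i(a_i,\nu)=v_i(\nu)-u_i(a_i,\nu)$ the *gap* of action $a_i$ at belief $\nu$. The following recursion keeps an action when the spreads of the remaining rounds can cover its gap. It involves the stage game only.

**Definition 3.2** Let $B^0(t)=A$ for all $t\ge1$, and put
$$D_i^k(t)=\sum_{s=1}^{t}d_i(B^k(s)),\qquad D^k_i(0)=0.$$
An action $a_i\in B_i^k(t)$ belongs to $B_i^{k+1}(t)$ if and only if one of the following holds:

- $D_i^k(t-1)>0$, and $\gamma_i(a_i,\nu)<D_i^k(t-1)$ for some belief $\nu$ on $B^k_{-i}(t)$;
- $D_i^k(t-1)=0$, and $a_i$ is a best reply to some cautious belief on $B^k_{-i}(t)$.

Let $B^\infty(t)=\bigcap_kB^k(t)$.

The sets shrink with $k$, so $D_i^k(t)$ is nonincreasing in $k$. As in Claim 2.1(a), every belief on $B^k_{-i}(t)$ has a best reply in $B_i^{k+1}(t)$. With cheap talk, membership in $B_i^k(t)$ does not depend on the bit, so the recursion may be run on the underlying game.

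**Definition 3.3** A game with cheap talk is *regular* if each player $i$ satisfies at least one of the following conditions.

- **(R1)** In the underlying game, an action of $i$ that is a best reply to some belief on a product set $B_{-i}$ is the unique best reply to some belief on $B_{-i}$.
- **(R2)** $H_i(B^k(t))=H_i(A)$ for all $k$ and $t$.

Generic underlying games satisfy (R1). The games of Section 5 satisfy (R2).

**Theorem 3.1** *Let $G$ be a regular game with cheap talk. The following hold for all $T\ge1$, all $k\le\infty$ and all $i$.*

(a) *Map each $s_{-i}\in S^k_{-i}(T)$ to its first actions $a_{-i}$, together with its continuation profiles after $(a_i,a_{-i})$ for all $a_i\in B_i^k(T)$. The image is exactly*
$$B^k_{-i}(T)\times\big(S^k_{-i}(T-1)\big)^{B_i^k(T)}.$$

(b) *The set of plays generated by $S^k(T)$ is $B^k(T)\times\dots\times B^k(1)$.*

(c) *$H_i(S^k(T))=\sum_{t\le T}H_i(B^k(t))$, and likewise for $L_i$. In particular $d_i(S^k(T))=D_i^k(T)$.*

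The bits play the following role. A player who makes a sacrifice may have expected to be repaid only after an announcement that was not made. His sacrifice therefore says nothing about how he will continue.

**Proof.** We use induction on $T$; parts (b) and (c) are trivial for $T=0$. Write $S^k=S^k(T)$, $Z^k=S^k(T-1)$, $B^k=B^k(T)$ and $D_i^k=D_i^k(T-1)$. By the induction hypothesis, $D_i^k=d_i(Z^k)$. We prove two statements, for all players, by induction on $k$.

- **(I$_k$)** Every $s_i\in S_i^k$ begins with an action in $B_i^k$, and $s_i[a_{-i}]\in Z_i^k$ for all $a_{-i}\in B^k_{-i}$.
- **(II$_k$)** Fix $a_i\in B_i^k$, a player $p\ne i$ and a bit $\beta$. Prescribe an arbitrary continuation in $Z_i^k$ for each $a_{-i}$ in which $p$ announces $\beta$. Then some $s_i\in S_i^k$ begins with $a_i$ and has these continuations.

Both are trivial for $k=0$.

*Step 1: consequences of (I$_l$) and (II$_l$).* These statements imply (a) at level $l$. One inclusion is (I$_l$). For the other, apply (II$_l$) to each $j\ne i$, choosing $p\notin\{i,j\}$ and letting $\beta$ be the bit of $p$ in $a_{-i}$.

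A belief on $S^l_{-i}$ induces a belief $\nu$ on $B^l_{-i}$ and, for each $a\in B^l$, a conditional belief $\mu_a$ on $Z^l_{-i}$ about play after $a$. By (a), every tuple $(\nu,(\mu_a))$ arises in this way: take the product distribution and lift it. Likewise, cautious beliefs induce exactly the tuples in which $\nu$ and all the $\mu_a$ are cautious.

By Claim 2.1(a) and (I$_l$), some best reply begins with an action in $B_i^l$. Hence the best-reply value is the maximum, over $a_i'\in B_i^l$, of
$$\Phi(a_i')=u_i(a_i',\nu)+\sum_{a_{-i}}\nu(a_{-i})\,V_i(\mu_{(a_i',a_{-i})}).\tag{2}$$
So a strategy $s_i\in S_i^l$ with first action $a_i$ lies in $S_i^{l+1}$ if and only if there are cautious $\nu$ and $(\mu_a)$ such that

1. $s_i[a_{-i}]$ is a best reply to $\mu_{(a_i,a_{-i})}$ for every $a_{-i}\in B^l_{-i}$; and
2. $a_i$ maximizes $\Phi$.

Now let $k\ge1$, and assume (I$_l$) and (II$_l$) for all $l<k$.

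*Step 2: proof of (I$_k$).* Apply the criterion with $l=k-1$ to $s_i\in S_i^k$. By (I$_{k-1}$), condition 1 and Claim 2.1(b), the relevant continuations lie in $Z_i^k$.

Let $a_i'\in B_i^{k-1}$ be a stage best reply to $\nu$. Condition 2 gives
$$\gamma_i(a_i,\nu)\le\sum_{a_{-i}}\nu(a_{-i})\big[V_i(\mu_{(a_i,a_{-i})})-V_i(\mu_{(a_i',a_{-i})})\big].$$
The right side is 0 if $D_i^{k-1}=0$. Otherwise it is less than $D_i^{k-1}$, by Claim 2.1(c). In both cases $a_i\in B_i^k$.

*Step 3: proof of (II$_k$).* Take a belief on $B^{k-1}_{-i}$ that witnesses $a_i\in B_i^k$. Change the bit of $p$ to $1-\beta$ with probability one, and call the result $\nu^*$. The gap $\gamma=\gamma_i(a_i,\nu^*)$ is unaffected by this change.

Choose a cautious $\mu^+$ on $Z^{k-1}_{-i}$. If $D_i^{k-1}>0$, then $\gamma<d_i(Z^{k-1})$, and we choose $\mu^+$ so that $V_i(\mu^+)>L_i(Z^{k-1})+\gamma$. Let $z^+\in Z_i^k$ be a best reply to $\mu^+$.

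Define $s_i$ by the first action $a_i$, the prescribed continuations, and the continuation $z^+$ whenever $p$ announces $1-\beta$. We check the criterion for $l=0,\dots,k-1$ in turn. All continuations of $s_i$ lie in $Z_i^{l+1}$. So each $s_i[a_{-i}]$ is a best reply to some cautious belief $\eta_{a_{-i}}$ on $Z^l_{-i}$.

*Case A: $D_i^l=0$, or else $D_i^{k-1}=0$ and (R1) holds.* Here $a_i$ is a best reply to a cautious $\nu$ on $B^l_{-i}$. If $D_i^l=0$, this is because $a_i\in B_i^{l+1}$. Otherwise $a_i$ is, up to its bit, the unique best reply to a belief on $B^{k-1}_{-i}\subseteq B^l_{-i}$, and we perturb that belief.

Put $\mu_{(a_i',a_{-i})}=\eta_{a_{-i}}$ for every $a_i'$. The sum in (2) is then independent of $a_i'$, so both conditions hold.

*Case B: all other cases.* We first show that
$$V_i(\mu^+)>L_i(Z^l)+\gamma.\tag{3}$$
If $D_i^{k-1}>0$, this follows from $L_i(Z^l)\le L_i(Z^{k-1})$. Otherwise $\gamma=0$, $D_i^l>0$, and (R2) holds. Then (c) for $T-1$ gives
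$$V_i(\mu^+)=H_i(Z^{k-1})=H_i(Z^l)>L_i(Z^l).$$

For small $\varepsilon>0$, choose a cautious $\nu$ on $B^l_{-i}$ within $\varepsilon$ of $\nu^*$. Choose the conditional beliefs as follows.

- After $(a_i,a_{-i})$ in which $p$ announces $1-\beta$, use $(1-\varepsilon)\mu^++\varepsilon\eta_{a_{-i}}$.
- After $(a_i,a_{-i})$ in which $p$ announces $\beta$, use $\eta_{a_{-i}}$.
- After any other first action of $i$, use a cautious belief of value at most $L_i(Z^l)+\varepsilon$.

Condition 1 holds, since a common best reply to two beliefs is a best reply to their mixtures. As $\varepsilon\to0$, the value $\Phi(a_i)$ tends to $v_i(\nu^*)-\gamma+V_i(\mu^+)$. Every other $\Phi(a_i')$ has limit at most $v_i(\nu^*)+L_i(Z^l)$. By (3), condition 2 holds for small $\varepsilon$. This proves (II$_k$).

*Step 4: conclusion.* Part (a) now holds at every finite level. Part (b) follows from (I$_k$), (II$_k$) and (b) for $T-1$. For (c), maximize and minimize $\max\Phi$ over all tuples $(\nu,(\mu_a))$. The results are $H_i(B^k)+H_i(Z^k)$ and $L_i(B^k)+L_i(Z^k)$. For fixed $T$ all the sets stabilize, which gives the case $k=\infty$. ∎

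The recursion for rounds $1,\dots,T$ stops within $T\sum_i|A_i|$ levels, and each test is a linear program. For regular games with rational payoffs, the sets in (b) can therefore be computed in time polynomial in $T$ and the size of $G$.

The next claim converts the folk property into a regret bound. Its proof is the familiar argument with an opponent who rewards a secret opening; compare [1, 11]. Theorem 3.1 shows that such opponents survive.

**Claim 3.2** *If a regular game with cheap talk has the folk property, then for every $i$,*
$$T\,d_i(A)-O(\log T)\le Reg_i(T)\le T\,d_i(A).$$
*The upper bound is guaranteed, even against arbitrary opponents, by repeating a stage maximin strategy.*

**Proof.** Maximin play earns at least $TL_i(A)$ in expectation, and no play earns more than $TH_i(A)$.

For the lower bound, Theorem 3.1(b) gives $B^\infty(t)=A$ for $t>t_0$. Consider any rule that specifies $a_{-i}$, in each of the first $T-t_0$ rounds played, as a function of the earlier actions of $i$. By Theorem 3.1(a) and induction on $T$, some profile in $S^\infty_{-i}(T)$ follows this rule.

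Draw a rule at random as follows. Pick a uniform sequence of $\lceil\log_2T\rceil$ actions of $i$. The others play a fixed profile for that many rounds. If $i$ has played the sequence, they then repeat a profile that attains $H_i(A)$. Otherwise they play independent draws from a belief that attains $L_i(A)$.

A best reply to the realized rule earns at least $TH_i(A)-O(\log T)$. Since $|A_i|\ge2$, any fixed strategy guesses the sequence with probability at most $1/T$. It therefore earns at most $TL_i(A)+O(\log T)$ in expectation. ∎

## 4 A folk theorem for generic games with cheap talk

**Definition 4.1** An underlying game is *nondegenerate* if every player satisfies (R1), and every player with at least two actions has pairwise distinct payoffs.

Nondegenerate games form an open set of full measure. Indeed, (R1) fails at $a_i$ and $B_{-i}$ exactly when
$$\max_\nu\ \min_{a_i'\ne a_i}\,[u_i(a_i,\nu)-u_i(a_i',\nu)]=0,$$
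where $\nu$ ranges over beliefs on $B_{-i}$. The left side is continuous in the payoffs, and it rises by $\varepsilon$ when $\varepsilon$ is added to all payoffs of $a_i$.

Let $R$ be the largest product set of the underlying game in which every action of every player $i$ is a best reply to a belief on $R_{-i}$. This is the set left by iterated deletion of actions strictly dominated by mixed actions. The game is *strictly dominance solvable* if $|R|=1$.

**Theorem 4.1** *Let $G$ have cheap talk and a nondegenerate underlying game.*

1. *If $|R|=1$, then for every $T$ every surviving play uses the profile in $R$ in every round, and $Reg_i(T)=0$ for all $i$.*
2. *If $|R|>1$, then $G$ has the folk property, and $Reg_i(T)=T\,d_i(A)-O(\log T)$ for all $i$.*

**Proof.** We run the recursion on the underlying game. By (R1), each action in $R_i$ is the unique best reply to a belief on $R_{-i}$, and hence to all nearby beliefs. Induction on $k$ gives $R\subseteq B^k(t)$ for all $k$ and $t$.

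Suppose $|R|=1$, and that $B^\infty(s)=R$ for all $s<t$. Then $D_i^k(t-1)=0$ for all $i$ and all large $k$. So every action in $B_i^\infty(t)$ is a best reply to a belief on $B^\infty_{-i}(t)$, and $B^\infty(t)=R$. Part 1 follows from Theorem 3.1 and (1).

Suppose $|R|>1$. If $R_{-i}$ is a singleton then so is $R_i$, by (R1). Hence at least two players have several actions in $R$, and every $R_{-i}$ contains two profiles.

If $i$ has at least two actions, then $v_i$ differs at these two profiles, so $d_i(R)>0$. Thus $D_i^k(t-1)\ge(t-1)d_i(R)$ for every $k$. For large $t$ this exceeds all gaps, so $B^\infty(t)=A$. Apply Theorem 3.1(b) and Claim 3.2. ∎

In the second case, rationality of all orders saves the agent only $O(\log T)$ regret compared with facing arbitrary opponents. This case includes games with a unique Nash equilibrium, such as perturbed matching pennies.

## 5 Three agents: undecidability

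One might hope to extend Theorem 4.1 to games with ties by a longer list of conditions. The next theorem rules this out.

**Theorem 5.1** *From a two-counter machine one can compute a three-player game $G$ with integer payoffs, regular and with cheap talk, such that the following hold.*

1. *If the machine, started with zero counters, never halts, then for every $T$ every surviving play of $(G,T)$ has total payoffs $(0,0,0)$ or $(-1,0,0)$. Moreover $Reg_1(T)\le1$ and $Reg_2(T)=Reg_3(T)=0$.*
2. *If it halts, then $G$ has the folk property, and $Reg_i(T)=\Omega(T)$ for every $i$.*

*Consequently, the folk property is undecidable for three-player games.*

The last sentence uses Minsky's theorem that halting of two-counter machines is undecidable [12].

The computation takes place in the players' reasoning. As the level grows, two waves of deletion travel from round 1 toward higher-numbered rounds. The wave of player 2 leads, at a speed we can program. The wave of player 3 follows at a fixed speed, and the lag between them stores the counters.

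The spread of player 1 carries the finite control. From time to time the first wave marks a round, which raises this spread until the second wave arrives there. This lets the first wave measure the lag and multiply it by a chosen factor.

### 5.1 The stage game

The machine has a finite set of instructions, with initial instruction $q_0$. An instruction either halts, or increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the result.

Following Minsky, we store the counters as the exponents of 2 and 3 in one integer $N$, initially 1. A non-halting instruction $q$ and the residue $\rho=N\bmod6$ determine the next instruction $q'$ and a factor $\varphi'\in\{\frac13,\frac12,1,2,3\}$. The next value is the integer $\varphi'N$.

A *state* is a triple $(q,\varphi,\rho)$ consisting of an instruction, a factor and a residue mod 6. Identify the states with the integers $1,\dots,M-1$, and put $K=2M+1$.

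A *reading* is one of the distinct integers $K$, $1+\sigma$ and $M+1+\sigma$, where $\sigma$ is a state. Each reading $j$ has an integer *duration* $\lambda_j\ge2$ and an *output* state $\sigma_j$:

| reading $j$ | $\lambda_j$ | $\sigma_j$ |
|---|---|---|
| $K$ | $2$ | $(q_0,1,1)$ |
| $1+(q,\varphi,\rho)$, with $q$ non-halting | $6/\varphi'$ | $(q',\varphi',1)$ |
| $M+1+(q,\varphi,\rho)$ | $6/\varphi$ | $(q,\varphi,\rho+1)$ |
| $1+(q,\varphi,\rho)$, with $q$ halting | $2$ | $(q,\varphi,\rho)$ |

In the second row, $q'$ and $\varphi'$ are determined by $q$ and $\rho$. The readings in the last row are the *halting readings*.

We now describe the underlying game; $G$ is obtained by adding the bits. Every player has a default action $o$. The other actions are as follows.

- **Player 3** has $w_1,\dots,w_6$.
- **Player 2** has $z$ and $f_1,\dots,f_K$. For each reading $j$ and each $1\le r\le\lambda_j+1$, he also has three *line actions* $y_{j,r}$, $y'_{j,r}$, $y''_{j,r}$.
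- **Player 1** has $\theta_1,\dots,\theta_K$. He also has *echoes* $\bar z$, $\bar w_r$ for $r\le6$, and $\bar y_{j,r}$ for $r\le\lambda_j$. The *source* of an echo is the action with the bar removed.

Let $W$ be the set of echoes $\bar w_r$, and $Y$ the set of echoes $\bar y_{j,r}$. Some actions have an echo as their *supporter*.

- For $r\ge2$, the supporter of $w_r$ is $\bar w_{r-1}$.
- For $r\ge2$, the supporter of the three line actions with index $(j,r)$ is $\bar y_{j,r-1}$.
- If $j$ is a halting reading, the supporter of the three line actions with index $(j,1)$ is $\bar y_{j,1}$.

No other action has a supporter. Below, $[\,\cdot\,]$ denotes an indicator.

**Payoffs of player 1.** Let $u_1=-h(a_2,a_3)-\mathrm{cost}$. The cost of $o$ is 0, and the cost of $\theta_j$ is $j$. An echo costs 0 if its source is being played, and $K$ otherwise. The function $h$ is zero except for
$$h(z,a_3)=1,\qquad h(y'_{K,2},a_3)=K,\qquad h(f_M,a_3)=M[a_3=w_1],$$
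$$h(y_{j,\lambda_j+1},a_3)=\sigma_j+M[j\le M][a_3=w_1].$$
Thus $0\le h\le K$.

**Payoffs of player 2.** Let $u_2=g(a_2)-2-10[a_1\in Y\cup\{\theta_K\}]$, where
$$\begin{aligned}
g(o)&=2[a_1\notin Y], & g(y_{j,r})&=2[a_1\text{ is the supporter of }y_{j,r}],\\
g(z)&=g(o)+[a_1=\theta_K]-[a_1=\bar z], & g(y'_{j,r})&=g(y_{j,r})+[a_1=\theta_j],\\
g(f_j)&=g(o)-[a_1=\theta_j], & g(y''_{j,r})&=g(y_{j,r})+[a_1=\bar z]-[a_1=\theta_{j-1}].
\end{aligned}$$

**Payoffs of player 3.** Let $u_3=g_3(a_3)-2-10[a_1\in W]$, where
$$g_3(o)=2[a_1\notin W],\qquad g_3(w_r)=2[a_1\text{ is the supporter of }w_r].$$

All payoffs are at most 0, and $(o,o,o)$ gives 0 to everyone.

### 5.2 Deletion in a single round

An action is *alive* at level $k$ in round $t$ if it belongs to $B^k_i(t)$. It *dies at* the first level at which it is not alive.

**Claim 5.2** *The default actions never die, so $G$ is regular. For every $B=B^k(t)$:*

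- *$d_1(B)$ is the maximum of $h$ on $B_2\times B_3$;*
- *$d_2(B)=0$ if $B_1$ misses $Y\cup\{\theta_K\}$, and otherwise $d_2(B)\ge9$;*
- *$d_3(B)=0$ if $B_1$ misses $W$, and otherwise $d_3(B)\ge10$.*

*For $i=2,3$, if $D_i^k(t-1)>0$ then $B_i^{k+1}(t)=B_i^k(t)$.*

**Proof.** We argue by induction on the level. The gap of an action of player 1 is its expected cost. So his default never dies, and $\bar z$ is alive whenever $\theta_K$ is.

Take a cautious belief that puts almost all weight on $a_1=o$, and at least as much on $\bar z$ as on $\theta_K$. The defaults of players 2 and 3 are best replies to such a belief. Hence the defaults never die, and (R2) holds with $H_i=0$.

The first formula holds because $v_1(\nu)$ is minus the expectation of $h$. Against actions outside $Y\cup\{\theta_K\}$, the default of player 2 earns 0. Against an action in that set he earns at most $-9$. The argument for player 3 is the same.

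Finally, all gaps of players 2 and 3 are at most 4, while a positive $D_2^k$ or $D_3^k$ is at least 9. ∎

**Round 1.** Here all the sums $D_i^k(0)$ are zero. At level 1 player 1 keeps only $o$. Also at level 1, every $y_{j,r}$ dies, being dominated by $y'_{j,r}$, and every $f_j$ dies, being dominated by $o$.

The action $z$ is the unique best reply to $\theta_K$. From level 1 on it is equivalent to $o$, so it never dies. The action $y'_{K,2}$ is the unique best reply to a belief with most weight on its supporter and the rest on $\theta_K$. So it is alive at level 1.

From level 2 on, the live set is $\{o\}\times\{o,z\}\times\{o\}$. Therefore
$$D_1^k(1)=\begin{cases}K&k\le1,\\ 1&k\ge2,\end{cases}\qquad\text{and for }i=2,3:\quad D_i^k(1)=0\iff k\ge1.\tag{4}$$

In particular $D_1^k(t-1)\ge1$ for all $t\ge2$. In these rounds, a live action of player 1 passes from level $k$ to level $k+1$ exactly when its least cost against live actions is below $D_1^k(t-1)$.

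**Definition 5.1** A round $t\ge2$ is *clean* with parameters $(b,c,m)$ if $b\le c$ are odd positive integers, $m$ is a reading, and
$$D_2^k(t-1)=0\iff k\ge b,\qquad D_3^k(t-1)=0\iff k\ge c,$$
$$D_1^{b-1}(t-1)=D_1^{b}(t-1)=m.$$
It is *marked* if in addition $m\le M$.

**Claim 5.3** *Let round $t$ be clean with parameters $(b,c,m)$. If $m$ is halting, then $\bar y_{m,1}$ never dies in this round. Otherwise, with $\lambda=\lambda_m$:*

(a) *$d_2(B^k(t))=0$ if and only if $k\ge b+2\lambda$, and $d_3(B^k(t))=0$ if and only if $k\ge c+12$.*

(b) *For $k\ge b+2\lambda-1$,*
$$d_1(B^k(t))=\sigma_m[k\le b+2\lambda]+M[m\le M][k\le c].$$

(c) *All echoes die, $B_3^\infty(t)=\{o\}$, and $B_2^\infty(t)=\{o\}\cup\{f_j:j\ge m\}$.*

**Proof.** All actions of player 2 are alive through level $b$, and all actions of player 3 through level $c$. After these levels, the respective player keeps only best replies to cautious beliefs.

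*Player 1.* For $k\ge b-1$ we have $1\le D_1^k(t-1)\le K$. Hence each echo dies exactly one level after its source, or never if its source never dies. At both levels $b$ and $b+1$, the action $\theta_j$ is alive exactly when $j<m$. In particular $\theta_K$ is dead from level $b$ on.

*Player 3.* An action $w_r$ with a live supporter is the unique best reply to that supporter. An action $w_r$ without one is weakly dominated by $o$. So $w_r$ dies at $c+2r-1$, and $\bar w_r$ dies at $c+2r$.

*Player 2, from level $b$ to level $b+1$.* At level $b$ the echo $\bar z$ is alive and $\theta_K$ is dead. We obtain the following.

- The action $z$ is dominated by $o$.
- For $j<m$, the action $f_j$ is dominated by $o$. For $j\ge m$ it is equivalent to $o$ from now on, and never dies.
- For readings $j<m$, every $y_{j,r}$ is dominated by $y'_{j,r}$, since $\theta_j$ is alive.
- For readings $j>m$, every $y_{j,r}$ is dominated by $y''_{j,r}$, since $\theta_{j-1}$ is dead.

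So $\bar z$, and all $\bar y_{j,r}$ with $j\ne m$, die at $b+2$.

*The remaining line actions.* Consider a step from a level $k\ge b$. A line action without a live supporter is dominated by $o$: it has $g\le1$ outside $Y$, and $g=0$ on the live part of $Y$.

In contrast, if $y_{m,r}$ and its supporter are alive, then $y_{m,r}$ survives the step. To see this, note that either $k\le b+1$ and $\theta_{m-1}$ is alive, or $k\ge b+2$ and $\bar z$ is dead. So there is a cautious belief with almost all weight on the supporter, and at least as much weight on $\theta_{m-1}$ as on $\bar z$. Only actions with the same supporter can compete against this belief. Among them, the singly primed ones tie with $y_{m,r}$ because $\theta_m$ is dead, and the doubly primed ones do no better.

If $m$ is halting, then $y_{m,1}$ and $\bar y_{m,1}$ therefore keep each other alive forever. Otherwise $y_{m,1}$ has no supporter. Then $y_{m,r}$ dies at $b+2r-1$, and $\bar y_{m,r}$ dies at $b+2r$. With Claim 5.2, this proves (a) and (c).

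For (b), observe that $\bar y_{K,1}$ dies at $b+2$ whether or not $m=K$. So $y'_{K,2}$ is dead at level $b+3\le b+2\lambda-1$. From level $b+2\lambda-1$ on, only two actions of player 2 can have positive $h$. One is $y_{m,\lambda+1}$, which is alive through level $b+2\lambda$. The other is $f_M$, which is alive exactly when $m\le M$. Since $w_1$ is alive exactly through level $c$, the formula follows. ∎

### 5.3 Simulating the machine

Suppose that each round $s=2,\dots,t$ is clean, with parameters $(b_s,c_s,m_s)$ and a non-halting reading. Put
$$b_{t+1}=b_t+2\lambda_{m_t},\qquad c_{t+1}=c_t+12.\tag{5}$$
By Claim 5.3(a), these are the first levels at which $D_2^k(t)$ and $D_3^k(t)$ vanish. Both are odd.

Now take $k\in\{b_{t+1}-1,\ b_{t+1}\}$, and add up the spreads of player 1 using (4) and Claim 5.3(b). Round 1 contributes 1. The output term is present only for round $t$. Since $b_{t+1}$ and $c_s$ are odd, the condition $k\le c_s$ is the same for the two values of $k$. So at both levels $D_1^k(t)$ equals
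$$m_{t+1}=1+\sigma_{m_t}+M\cdot\#\{s\le t:\ s\text{ is marked and }b_{t+1}\le c_s\}.\tag{6}$$
Thus round $t+1$ is clean whenever $b_{t+1}\le c_{t+1}$ and the count in (6) is at most one.

**Definition 5.2** Round $s$ *represents* the configuration $(q,N)$ if:

- rounds $2,\dots,s$ are clean, and rounds $2,\dots,s-1$ have non-halting readings;
- $m_s=1+(q,\varphi,N\bmod6)$ for some $\varphi$;
- $c_s-b_s=12N-4$;
- $c_{s'}<b_s$ for every marked round $s'<s$.

By (4), round 2 is clean with parameters $(1,1,K)$, and it is not marked. By (5) and (6), round 3 has parameters $(5,\,13,\,1+(q_0,1,1))$. So it represents $(q_0,1)$.

**Claim 5.4** *If round $s$ represents a non-halting configuration $(q,N)$ with successor $(q',N')$, then round $s+N'$ represents $(q',N')$.*

**Proof.** Write $N'=\varphi'N$. Round $s$ is marked, and has duration $6/\varphi'$ and output $(q',\varphi',1)$. We show by induction on $x=1,\dots,N'$ that round $s+x$ is clean, with
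$$b_{s+x}=b_s+\frac{12x}{\varphi'},\qquad c_{s+x}=c_s+12x,\qquad m_{s+x}=1+(q',\varphi',x\bmod6)+M[x<N'].$$

By the induction hypothesis, the rounds strictly between $s$ and $s+x$ use the third row of the table. They are unmarked, have duration $6/\varphi'$, and advance the residue by one. So (5) gives the first two formulas.

The difference $c_{s+x}-b_{s+x}$ is affine in $x$. It equals $12N-4$ at $x=0$ and $12N'-4$ at $x=N'$, so it is positive throughout.

The only round that can be counted in (6) is $s$. It is counted exactly when $12x/\varphi'\le12N-4$, that is, when $x\le N'-\varphi'/3$. Since $0<\varphi'/3\le1$, this means $x<N'$. This gives the third formula and completes the induction.

At $x=N'$ all four requirements of Definition 5.2 hold. ∎

**Proof of Theorem 5.1.** Suppose the machine never halts. By Claim 5.4, every round $t\ge2$ is clean with a non-halting reading. By (4) and Claim 5.3, for each $t\ge1$ and all large $k$,
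$$D_1^k(t)=1,\qquad D_2^k(t)=D_3^k(t)=0.$$
So all the actions $\theta_j$ die as well. For $t\ge2$, every profile in $B^\infty(t)$ then pays $(0,0,0)$. Every profile in $B^\infty(1)$ pays $(0,0,0)$ or $(-1,0,0)$. Part 1 follows from Theorem 3.1 and (1).

Suppose the machine halts. Then some clean round $s$ has a halting reading. By Claims 5.2 and 5.3, $d_2(B^k(s))\ge9$ for all $k$.

Player 2 therefore deletes nothing in rounds $t\ge s+1$, and $d_1=K$ in those rounds. For $t\ge s+2$ we get $D_1^k(t-1)\ge K+1$, so player 1 deletes nothing and $d_3\ge10$. For $t\ge s+3$, player 3 deletes nothing either.

Thus $B^\infty(t)=A$ for $t\ge s+3$. Since $d_i(A)>0$ for every $i$, part 2 follows from Theorem 3.1 and Claim 3.2. ∎

It follows that the length $t_0$ of the endgame in Definition 2.4 has no computable bound in terms of the stage game. Given such a bound $t_0$, we could decide halting by solving $(G,t_0+1)$.

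### 5.4 Average payoffs need not converge

A folk theorem usually describes the limit of the set of average payoffs. For iterated admissibility this limit may not exist.

**Theorem 5.5** *There is a three-player game with integer payoffs for which the set of average payoff vectors of surviving plays of $(G,T)$ has no Hausdorff limit as $T\to\infty$.*

**Proof.** Take the machine with two instructions $q_0$ and $q_1$, each of which doubles $N$ and jumps to the other. Number the states so that those with instruction $q_0$ are $1,\dots,M'$. Put $J=M+1+M'$.

Give player 1 one more echo, with source $f_J$. It lies outside $Y\cup W$, so the other players' payoffs treat it exactly like $o$. The analysis of all other actions and of the spreads is unchanged. In a round $t\ge2$, the new echo survives exactly when $f_J$ does, that is, when $m_t\le J$.

By Claim 5.4, the rounds from 3 on split into consecutive blocks of lengths $2,4,8,\dots$. Apart from the first round of each block, the readings carry instruction $q_0$ in the blocks of lengths $4,16,64,\dots$, and instruction $q_1$ in the others. So the fraction of rounds $t\le T$ in which the new echo survives tends to $2/3$ along the ends of the former blocks. It tends to $1/3$ along the ends of the latter.

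In a round $t\ge2$, the least surviving payoff of player 1 is $-K$ if the new echo survives, and 0 otherwise. By Theorem 3.1(b), his least surviving average payoff has both $-2K/3$ and $-K/3$ as limit points. ∎

## 6 Two agents and an environment

Among regular games with cheap talk, the construction cannot be carried out with fewer than three players who affect payoffs.

**Theorem 6.1** *Let $G$ be a regular game with cheap talk and rational payoffs, in which all players other than 1 and 2 have a single underlying action. Then the sequence $B^\infty(t)$ is eventually periodic, and a preperiod and a period can be computed. For such games the folk property is therefore decidable, and the sets of surviving average payoffs converge.*

**Proof.** Here $d_1(B)$ depends only on $B_2$, and $d_2(B)$ only on $B_1$. Let $C$ bound all gaps. Define
$$F_t(k)=(D_1^k(t),\,D_2^k(t)),$$
with entries above $C$ replaced by $\infty$. Put $F_t(k)=(\infty,\infty)$ for $k<0$.

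The values of $F_t$ lie in a finite set that does not depend on $t$. The function $F_t$ determines $B^\infty(t+1)$ and $F_{t+1}$, by a rule that commutes with shifts of $k$. It suffices to show that all changes of $F_t$ occur in an interval of levels whose length is bounded independently of $t$. There are then finitely many functions $F_t$ up to shift, and we compute until one repeats.

Suppose $d_1(A)=0$. At level 1, player 1 keeps exactly the actions that always earn $H_1(A)$, and he never deletes again. So $F_t$ is constant from level 1 on. The case $d_2(A)=0$ is symmetric.

Otherwise let $\delta$ be the least positive value taken by $d_1$ or $d_2$. If $F_t$ has no finite entry, there is nothing to prove. Let $k$ be the first level with a finite entry, say $D_1^k(t)\le C$.

At most $C/\delta$ rounds $s\le t$ have $d_1(B^k(s))>0$. These include every round with $D_2^k(s-1)>C$, because in such a round $B_2^k(s)=A_2$. Among the rounds with $D_2^k(s-1)\le C$, at most $C/\delta+1$ have $d_2(B^k(s))>0$.

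So only boundedly many of the numbers $d_i(B^k(s))$, with $i\le2$ and $s\le t$, are positive. Each can change at most $|A_1|+|A_2|$ more times. If none of them changes for $|A_1|+|A_2|$ consecutive steps, then every round $s\le t$ has reached a fixed point, and none changes again. This bounds the interval.

The last assertion follows from Theorem 3.1(b). The limit set is the Minkowski average, over one period, of the convex hulls of the sets $u(B^\infty(t))$. ∎

## 7 Conclusion

We asked whether the stage game tells us what rationality of all orders implies in a long repeated game. For generic games with cheap talk it does: strict dominance solvability separates zero regret from a full folk theorem. For arbitrary three-player games no algorithm can tell, and there may be no limit set of payoffs to describe.

The negative results use payoff ties and the simultaneous order of deletion that defines iterated admissibility. We make no claim about other orders, or about domination by pure strategies only. Two questions remain open. The first is whether Theorem 4.1 holds without cheap talk. The second is whether the folk property is decidable for two players with no third party to make announcements, where forward induction keeps its force.
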